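# The Kernel Sets the Resolution Limit of Distribution-Free Local Quantile Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang and Candès replace the conditional quantile, for which shrinking distribution-free intervals do not exist, by a quantile localized with a kernel $K$ at bandwidth $h$. We determine how small $h$ can be. Covariates lie in $[0,1]^d$, the kernel has compact support, and there are $M=h^{-d}\ge n$ windows for $n$ observations. Coverage must hold for every distribution, on average over a new covariate. Length is measured at benchmark distributions, where the response is independent of the covariates or, if $d\le2$, has a Lipschitz conditional law.

The answer depends on the kernel. Uniformly over all designs, intervals can shrink if and only if $M=o(n^{3/2})$ when $K$ is continuous, and if and only if $M=o(n^{5/4})$ when $K$ has a jump, as the box kernel does. For designs with mass $O(1/M)$ per window, the limits are $n^2$ and $n^{3/2}$. We find the optimal length up to constants for kernels with an integrable Fourier transform and for kernels with a jump. We also find it for the family $(1-|u|^2)_+^\beta$, with a logarithmic gap only at the Bochner–Riesz index $\beta=(d-1)/2$ when $d\ge2$. Below this index, the exponent of the optimal length varies continuously with $\beta$.

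## 1 Introduction

### 1.1 Motivation

In their study of California house prices, Jang and Candès (2023) localize first in two covariates and then in four. For the second analysis they widen the spatial bandwidth so that enough observations fall near each point of interest. Their intervals need an effective sample size of about ten in the window. At the other extreme, $h=0$, the target is the conditional quantile, and valid intervals cannot shrink for nonatomic covariates (Medarametla and Candès, 2021). At what resolution does inference become impossible?

An empty window says little about its own quantile. But even when most windows are empty, some contain two or three observations. These can be used to audit a fitted model, and the audit then applies to most windows, including those we have not seen.

We show that the limit of this strategy depends on the shape of the kernel. A continuous kernel can be audited with pairs of observations. A kernel with a jump requires triples, which are much rarer. In classical smoothing theory, the choice between a triangular and a box kernel changes a constant. Here it changes the exponent.

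### 1.2 Problem statement

Let $(X_i,Y_i)_{i\le n+1}$ be i.i.d. from an arbitrary distribution $P$ on $[0,1]^d\times\mathbb R$. We call the law of $X$ the *design*. The kernel is a Borel function with
$$\kappa\,\mathbf 1\{\|u\|_\infty\le 1/R\}\le K(u)\le \mathbf 1\{\|u\|_\infty\le1\}$$
for some $\kappa>0$ and integer $R\ge1$. Write $K_h(v)=K(v/h)$ and fix $p\in(0,1)$. The local quantile of Jang and Candès is
$$\theta(x)=\inf\{y:Q_x(y)\ge p\},\qquad Q_x(y)=\frac{\mathbb E[K_h(x-X)\mathbf 1\{Y\le y\}]}{\mathbb E[K_h(x-X)]}.$$
A possibly randomized interval $\widehat C$, built from the first $n$ observations, is *valid* if
$$\mathbb P\{\theta(X_{n+1})\in\widehat C(X_{n+1})\}\ge1-\alpha\quad\text{for every }P .$$

We ask how short a valid interval can be when the regression problem is easy. For $A\in[1,\infty]$ and $L\ge0$, the benchmark class $\mathcal P_A$ consists of the distributions such that:

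- every axis-parallel cube of side $h$ has design mass at most $Ah^d$;
- given $X=x$, the response lies in $[0,1]$ and has a density of at least $1/2$ there;
- the conditional distribution functions satisfy $|F(y\mid x)-F(y\mid x')|\le L\|x-x'\|_\infty$.

Thus $A=\infty$ allows every design, and $L=0$ means that $Y$ is independent of $X$. These conditions play no role in validity. The optimal length, capped at one, is
$$\ell^*=1\wedge\inf\Big\{\ell:\ \text{some valid }\widehat C\text{ has }\sup_{P\in\mathcal P_A}\mathbb P\{|\widehat C(X_{n+1})|>\ell\}\le\alpha\Big\}.$$

Throughout, $\lambda=nh^d\le1$. We put $\Lambda=\min(A\lambda,1)$ and
$$\rho_k=\min\Big\{1,\ n^{-1/4}\big(\Lambda/\lambda^2\big)^{(k-1)/4}\Big\},\qquad k=2,3 .$$
Note that $n^{-1/4}\le\rho_2\le\rho_3$.

### 1.3 Summary of key results

Say that $K$ *has a jump* if, for some point $z$ and direction $e$, the limits of $K(z+te)$ as $t\downarrow0$ and $t\uparrow0$ exist and differ. Write $|u|$ for the Euclidean norm.

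**Theorem 1.1.** *Fix $d,p,K,L$ and $0<\alpha<1/3$, and suppose that $L=0$ or $d\le2$. The following hold for all sufficiently large $n$, with constants that are uniform over $nh^d\le1$ and $A\in[16^d,\infty]$.*

*(a) For every kernel, $\rho_2\lesssim\ell^*\lesssim\rho_3$.*

*(b) If $K$ is continuous, then $\ell^*\to0$ along a sequence $(n,h,A)$ if and only if $\rho_2\to0$. If in addition its Fourier transform is integrable, then $\ell^*\asymp\rho_2$.*

*(c) If $K$ has a jump, then $\ell^*\asymp\rho_3$.*

*(d) Let $K(u)=(1-|u|^2)_+^\beta$ with $\beta>0$. If $\beta>(d-1)/2$, then $\ell^*\asymp\rho_2$. If $\beta<(d-1)/2$, then*
$$\ell^*\asymp\rho_2^{\vartheta}\rho_3^{1-\vartheta},\qquad \vartheta=\frac{2\beta}{d-1}.$$
*If $\beta=(d-1)/2$, then $\rho_2\lesssim\ell^*\lesssim\rho_2\log(e\rho_3/\rho_2)$.*

In terms of the number of windows $M=h^{-d}$, the length can vanish exactly in the following ranges.

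| Benchmark designs | $K$ continuous | $K$ has a jump |
|---|---|---|
| Mass $O(h^d)$ per window ($A$ fixed) | $M=o(n^2)$ | $M=o(n^{3/2})$ |
| Arbitrary ($A=\infty$) | $M=o(n^{3/2})$ | $M=o(n^{5/4})$ |

The product triangular kernel has an integrable Fourier transform, so it attains the best rate $\rho_2$ in every dimension. The spherical Epanechnikov kernel ($\beta=1$) attains it for $d\le2$, but not for $d\ge4$. Box and ball kernels have the worst rate $\rho_3$.

Section 2 gives one method that attains all the upper bounds. It accepts any fitted quantile model. Section 3 gives the lower bounds, which hold already when $Y$ is independent of $X$.

### 1.4 Past/related works

**Distribution-free inference.** Jang and Candès (2023) treat a fixed point and a fixed bandwidth. Coverage averaged over a new covariate is the notion used by Barber (2020) and Medarametla and Candès (2021), who prove impossibility for conditional means and medians.

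The closest work is Lee and Barber (2021). For conditional means with a discrete covariate taking $M$ values, they use repeated values to audit a fitted model. They obtain the length $M^{1/4}/\sqrt n$ for nearly uniform designs, and suggest applying the idea to bins. The upper left entry of our table is the kernel counterpart of their result. The other entries and the dependence on the kernel are the main contribution here.

Hore and Barber (2023) and Conrad et al. (2026) study kernel localization for prediction sets.

**Distribution testing.** Testing whether two unknown distributions on $M$ points agree takes order $M^{2/3}$ samples (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). We borrow from this literature the heavy decoy cells that hide light ones.

Diakonikolas, Kane and Nikishkin (2015) obtain the exponent $4/5$ for closeness testing over unions of unknown intervals. Their lower bound uses a Ramsey argument to make pairs uninformative. Our exponent $5/4$ has the same origin, although our windows are known and our construction is explicit.

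Combining statistics cell by cell follows Canonne et al. (2018). Our pair statistic is of maximum mean discrepancy type (Gretton et al., 2012).

**Harmonic analysis.** Our construction for jumps is related to the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970). The construction for part (d) uses oscillation across a thin spherical shell, a standard device for Bochner–Riesz kernels.

## 2 Pair–Triple method

Proofs are deferred to Appendix A.

### 2.1 Method

We start from fitted conditional quantiles $\hat q_u(x)$, $0<u<1$, trained on separate data. We also choose a split $K=H_2+H_3$ into real functions, where
$$H_2(v)=\int e^{i\langle\xi,v\rangle}\varphi(\xi)\,d\xi,\qquad W_2=\int|\varphi|<\infty,\qquad W_3=\sup|H_3| .$$
The part $H_2$ will be audited with pairs and the part $H_3$ with triples. Either part may be zero. Define
$$G(v)=W_2\int\cos\langle\xi,v\rangle\,|\varphi(\xi)|\,d\xi .$$

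Partition $\mathbb R^d$ into half-open cubes $B_j$, $j\in\mathbb Z^d$, of side $h/R$. Let $N_j$ be the union of the $D=(2R+1)^d$ cubes whose index is within sup-distance $R$ of $j$. Then $N_j$ contains the window of every $x\in B_j$.

Give each observation a label $J_i$, chosen uniformly among the $D$ indices $j$ with $X_i\in N_j$. For $k=2,3$, divide the observations with each label into as many disjoint $k$-tuples as possible, in order of their indices. Let $t_k$ be the total number of $k$-tuples.

For a residual $r=r(X,Y)\in[-1,1]$, write $r_a=r(X_a,Y_a)$ and set
$$T_2=\sum_{\text{pairs }(a,b)}G\Big(\frac{X_a-X_b}h\Big)r_ar_b,$$
$$T_3=\sum_{\text{triples }(a,b,c)}\mathbf 1\{X_a\in B_{J_a}\}\,H_3\Big(\frac{X_a-X_b}h\Big)H_3\Big(\frac{X_a-X_c}h\Big)r_br_c .$$
Finally, put
$$\widehat V_k=\frac{2(T_k)_++W_k^2\big\{2\sqrt{2t_k\log(8/\alpha)}+32k/\alpha\big\}}{c_0\,n\lambda^{k-1}},\qquad \widehat V(r)=2\widehat V_2+2\min(\widehat V_3,W_3^2).$$
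We use the following constants, which are not optimized:
$$c_2=\frac{\alpha}{16D(2R)^d},\qquad c_0=\frac{e^{-16}c_2^2}{D},\qquad c_1=\frac\alpha8\Big(\frac{\kappa\alpha}{32D}\Big)^2 .$$

A small value of $\widehat V(r)$ certifies that the local mean $g(x)=\mathbb E[K_h(x-X)r]/\mathbb E[K_h(x-X)]$ is small at most points.

**Lemma 2.1.** *Let $n\ge12$ and $\delta>0$. For every $P$ and $r$ with $\mathbb P\{|g(X)|>\delta/2\}>\alpha/4$, we have $\mathbb P\{\widehat V(r)\le c_1\delta^2\}\le\alpha/2$.*

**Algorithm 1: Pair–Triple Algorithm**

*Input:* data, fitted quantiles $\hat q$, the split $K=H_2+H_3$, and $h,p,\alpha$.

*Process:*

1. Draw the labels and form the pairs and triples.
2. For $m=1,2,\dots$, set $\delta=2^{-m}\min(p,1-p)$ and
$$r^+=\mathbf 1\{Y\le\hat q_{p+\delta}(X)\}-(p+\delta),\qquad r^-=\mathbf 1\{Y<\hat q_{p-\delta}(X)\}-(p-\delta).$$
Say that $\delta$ passes if $\widehat V(r^+)$ and $\widehat V(r^-)$ are both at most $c_1\delta^2$.
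3. Stop at the first failure, and let $\hat\delta$ be the last value that passed. If none passed, return $\mathbb R$.

*Output:*
$$\widehat C(x)=\Big[\inf_{\|x'-x\|_\infty\le h}\hat q_{p-\hat\delta}(x'),\ \sup_{\|x'-x\|_\infty\le h}\hat q_{p+\hat\delta}(x')\Big].$$

Here $x'$ ranges over $[0,1]^d$. We assume that the fitted curves and these envelopes are measurable. The algorithm stops because $\widehat V$ has a positive lower bound that does not depend on $r$.

**Theorem 2.2.** *Let $n\ge12$. For every $P$, every fitted model and every split, the following holds with probability at least $1-\alpha/2$: the set of $x$ with $\theta(x)\notin\widehat C(x)$ has design mass at most $\alpha/2$. In particular, $\widehat C$ is valid.*

### 2.2 Optimality

The rates come from a comparison of signal and noise. If the fitted model is wrong by $\delta$ in a fixed fraction of windows, the $k$-tuples carry a signal of order at least $n\lambda^{k-1}\delta^2$. At a benchmark design there can be $n\Lambda^{k-1}$ tuples, so the noise has order $(n\Lambda^{k-1})^{1/2}$. The two balance at $\delta=\rho_k$.

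To include the error of the fitted model, define
$$\eta^2=\sup_u\mathbb E\big[(F(\hat q_u(X)\mid X)-u)^2\big],\qquad \rho_k^+=\rho_k+(\Lambda/\lambda)^{(k-1)/2}\eta,$$
where $\hat q$ is held fixed.

**Proposition 2.3.** *Let $n\ge12$. Suppose that every cube of side $h$ has design mass at most $Ah^d$, and that $F(\cdot\mid x)$ is continuous for every $x$. Let $\Delta=W_2\rho_2^++W_3\min(1,\rho_3^+)$. There is a constant $C=C(d,\kappa,R,\alpha)$ such that, whenever $C\Delta\le\min(p,1-p)$, we have $\hat\delta\le C\Delta$ with probability at least $1-\alpha/4$.*

Since $\Lambda\le1$, an error $\eta\lesssim n^{-1/4}$ does not affect the rate. A histogram achieves this error on the benchmark class when $L=0$ or $d\le2$.

**Theorem 2.4.** *If $L=0$ or $d\le2$, then for all sufficiently large $n$,*
$$\ell^*\le C\inf_{K=H_2+H_3}\big(W_2\rho_2+W_3\rho_3\big),$$
*where $C$ depends only on $d,\kappa,R,p,\alpha,L$.*

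The right side measures how well $K$ can be approximated uniformly by functions with an integrable Fourier transform. For the kernels in Theorem 1.1(d), we use the following estimate.

**Lemma 2.5.** *Let $K(u)=(1-|u|^2)_+^\beta$ with $\beta>0$. If $\beta>(d-1)/2$, its Fourier transform is integrable. Otherwise, for each $w\in(0,1]$ there is a split with $W_3\lesssim w^\beta$ and*
$$W_2\lesssim\begin{cases}w^{\beta-(d-1)/2},&\beta<(d-1)/2,\\ \log(e/w),&\beta=(d-1)/2.\end{cases}$$

## 3 Indistinguishable distributions

To prove the lower bounds, we perturb the response inside each window. The perturbation must move the local quantile while remaining nearly invisible to pairs of observations.

Put $\gamma=(1-3\alpha)/10$. A *pattern* is a random probability measure $\nu$ on pairs $(u,s)\in[-3,3]^d\times[-1,1]$. Here $u$ is a position, in units of $h$, and the mark $s$ says how the response is tilted at that position. Two quantities describe a pattern.

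- It has *signal* $b$ if $\big|\int K(U-u)\,s\,d\nu(u,s)\big|\ge b$ with probability at least $1-2\gamma$. The probability is over $\nu$ and a position $U$ drawn from $\nu$.
- Its *pair measure* is the signed measure $\Pi(E)=\mathbb E[ss'\mathbf 1\{(u,u')\in E\}]$, where $(u,s)$ and $(u',s')$ are independent draws from the same $\nu$. We write $\|\Pi\|$ for the total mass of $|\Pi|$.

**Theorem 3.1.** *Let $\alpha<1/3$ and $A\ge16^d$. There are $c>0$ and $n_0$, depending only on $d,p,\alpha$, with the following property. If $n\ge n_0$ and some pattern has signal $b$ and $\|\Pi\|\le\tau$, then for every $L\ge0$,*
$$\ell^*\ge c\,b\,\min\{\rho_3,\ \rho_2/\sqrt\tau\}.$$

**Proposition 3.2.**

*(i) Every kernel admits a pattern with $b=\kappa$ and $\tau=1$.*

*(ii) If $K$ has a jump, there is $b>0$ such that patterns with signal $b$ exist for every $\tau>0$.*

*(iii) If $K(u)=(1-|u|^2)_+^\beta$, $\beta>0$ and $d\ge2$, there is $w_0>0$ such that each $w\in(0,w_0]$ admits a pattern with $b\gtrsim w^\beta$ and $\tau\lesssim w^{d-1}$.*

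In (ii), most of the mass sits at one point. The rest accumulates, at many scales, on both sides of the edge of that point's window. The two sides are tilted in opposite directions. From two observations near the edge, one can barely tell whether they lie on the same side.

*Proof of Theorem 1.1.* For (a), take $H_2=0$ in Theorem 2.4, and use pattern (i) in Theorem 3.1.

For (b), take $H_3=0$ when the Fourier transform is integrable. For a general continuous kernel, mollification gives splits with $W_2<\infty$ and $W_3$ arbitrarily small. Hence $\rho_2\to0$ implies $\ell^*\to0$. The converse follows from (a).

For (c), use pattern (ii) with $\tau=(\rho_2/\rho_3)^2$, together with (a).

For (d), the case $\beta>(d-1)/2$ follows from (b) and Lemma 2.5. Otherwise $d\ge2$. Put $w=(\rho_2/\rho_3)^{2/(d-1)}$, so that $w^\beta\rho_3=\rho_2^\vartheta\rho_3^{1-\vartheta}$. Lemma 2.5 and Theorem 2.4 give the upper bounds. Pattern (iii) at width $w_0w$ gives the lower bounds. $\square$

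## 4 Discussion

An effective sample size of order one is not the limit of distribution-free local inference once coverage is averaged over the covariate. The limit depends both on the regularity of the kernel and on how unevenly the design fills the windows. At these resolutions, the product triangular kernel is rate optimal among all the kernels considered here.

The results have several restrictions. The constants in Algorithm 1 are too conservative for practical use. The hard designs are very irregular below the scale $h$, and we make no claim that a jump is costly for designs with a bounded density. For $d\ge3$ and $L>0$, the error of the fitted model can dominate in Proposition 2.3, and we have not determined the optimal length. We also do not know whether Theorem 2.4 is sharp for every continuous kernel.

## A Deferred proofs

### A.1 Proof of Lemma 2.1

Write $P(B)$ for the design mass of $B$, and ignore indices with $P(N_j)=0$. Let $P_j$ be the law of $(X,Y)$ given $X\in N_j$, with expectation $\mathbb E_j$.

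**Step 1: reduction to second moments.** For $x\in B_j$, put $f(x)=\mathbb E_j[K_h(x-X)r]$. Define $f_2$ and $f_3$ in the same way with $H_2$ and $H_3$ in place of $K$. Then $f=f_2+f_3$ and
$$g(x)=\frac{f(x)}{\mathbb E_j[K_h(x-X)]},\qquad \mathbb E_j[K_h(x-X)]\ge\kappa\frac{P(B_j)}{P(N_j)}.$$

Call $B_j$ *good* if
$$P(B_j)\ge\frac{\alpha h^d}{16(2R)^d}\qquad\text{and}\qquad P(B_j)\ge\frac{\alpha P(N_j)}{16D}.$$
At most $(2R/h)^d$ cubes meet $[0,1]^d$, and $\sum_jP(N_j)=D$. So the cubes that are not good have total mass at most $\alpha/8$. On good cubes, $|f|\ge\kappa\alpha|g|/(16D)$.

Let $V$ and $V_k$ be the integrals of $f^2$ and $f_k^2$, with respect to the design, over the good cubes. The hypothesis of the lemma gives $V>c_1\delta^2$. Also $V\le2V_2+2V_3$ and $V_3\le W_3^2$. It therefore suffices to prove
$$\mathbb P(V_k>\widehat V_k)\le\alpha/4\qquad\text{for }k=2,3.$$
Fix $k$. The claim is trivial if $W_k=0$, so assume $W_k>0$.

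**Step 2: the mean of one tuple.** We have $\mathbb P(J_i=j)=P(N_j)/D$. Given all the labels, the observations are independent with laws $P_{J_i}$. The terms of $T_k$ are then independent and bounded in absolute value by $W_k^2$.

Let $u_j$ be the mean of a term with label $j$, and let $\bar r(x)=\mathbb E[r\mid X=x]$. We claim that
$$\int_{B_j}f_k^2\,dP_j\le u_j\le W_k^2\,\mathbb E_j[\bar r(X)^2]\le W_k^2. \tag{1}$$
For $k=3$ the first inequality is an equality. For $k=2$, Cauchy–Schwarz gives, for every $x\in B_j$,
$$f_2(x)^2\le W_2\int|\varphi(\xi)|\,\big|\mathbb E_j[re^{-i\langle\xi,X\rangle/h}]\big|^2d\xi=u_j .$$
For the second inequality, condition on the covariates of the tuple to get $u_j\le W_k^2(\mathbb E_j|\bar r(X)|)^2$.

**Step 3: the number of tuples.** The number $n_j$ of observations with label $j$ is binomial with mean $\mu_j=nP(N_j)/D$. Put $t_{kj}=\lfloor n_j/k\rfloor$. Then
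$$e^{-16}\mu_j\min(\mu_j,1)^{k-1}\le\mathbb E\,t_{kj}\le\mu_j\min(\mu_j,1)^{k-1}. \tag{2}$$
The upper bound follows from $t_{kj}\le\min\{n_j,\binom{n_j}k\}$. If $\mu_j\ge2k$, the lower bound follows from $t_{kj}\ge n_j/k-1$. If $\mu_j<2k$, then $\mu_j/n\le1/2$, and
$$\mathbb E\,t_{kj}\ge\mathbb P(n_j=k)\ge(\mu_j/k)^ke^{-2\mu_j}\ge e^{-16}\mu_j^k.$$

Let $S=\sum_jt_{kj}u_j$, the conditional mean of $T_k$ given the labels. All the $u_j$ are nonnegative, and good cubes have $\mu_j\ge c_2\lambda$. Hence (1) and (2) give
$$\mathbb ES\ge c_0\,n\lambda^{k-1}V_k. \tag{3}$$

**Step 4: concentration.** Let $S^{(i)}$ be the value of $S$ after deleting observation $i$. The difference $S-S^{(i)}$ equals $u_{J_i}$ if $k$ divides $n_{J_i}$, and zero otherwise. Thus $\sum_i(S-S^{(i)})^2\le kW_k^2S$. The Efron–Stein inequality, in the form $\operatorname{Var}S\le\sum_i\mathbb E(S-S^{(i)})^2$, gives $\operatorname{Var}S\le kW_k^2\,\mathbb ES$.

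If $\mathbb ES\le32kW_k^2/\alpha$, then (3) already gives $V_k\le\widehat V_k$. Otherwise, Chebyshev's inequality gives $\mathbb ES\le2S$ with probability at least $1-\alpha/8$. Hoeffding's inequality, conditionally on the labels, gives
$$S\le T_k+W_k^2\sqrt{2t_k\log(8/\alpha)}$$
with probability at least $1-\alpha/8$. On both events, (3) yields $V_k\le\widehat V_k$. $\square$

### A.2 Proof of Theorem 2.2

Condition on the fitted model. Let $g^\pm$ be the local means of $r^\pm$. Call $\delta$ *unsafe* if $\mathbb P\{|g^+(X)|>\delta/2\}>\alpha/4$, or if the same holds for $g^-$.

The algorithm can return an unsafe value only if the first unsafe value in its list passes. By Lemma 2.1, this has probability at most $\alpha/2$.

Suppose that $\hat\delta$ is safe. Outside a set of design mass $\alpha/2$, both $|g^+(x)|$ and $|g^-(x)|$ are at most $\hat\delta/2$. For such $x$, write $\widehat C(x)=[y_-,y_+]$. Then
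$$Q_x(y_+)\ge p+\hat\delta+g^+(x)>p,$$
while every $y<y_-$ satisfies
$$Q_x(y)\le p-\hat\delta+g^-(x)<p .$$
Hence $y_-\le\theta(x)\le y_+$. $\square$

### A.3 Proof of Proposition 2.3

If $\rho_2=1$, then $\Delta\ge W_2+W_3\ge K(0)\ge\kappa$. Taking $C\ge1/\kappa$ excludes this case, so assume $\rho_2<1$.

Each residual in the algorithm has $\mathbb E\bar r(X)^2\le\eta^2$. We also have $\mu_j\le A\lambda$, $\sum_j\mu_j=n$ and $\sum_j\mu_j\mathbb E_j\bar r^2=n\mathbb E\bar r^2$. By (1) and (2),
$$\mathbb E\,t_k\le n\Lambda^{k-1},\qquad \mathbb ES\le W_k^2n\Lambda^{k-1}\eta^2 .$$
Since $\mathbb E|T_k-S|\le W_k^2\sqrt{\mathbb Et_k}$, it follows that
$$\mathbb E\widehat V_k\lesssim W_k^2\,\frac{n\Lambda^{k-1}\eta^2+(n\Lambda^{k-1})^{1/2}+1}{n\lambda^{k-1}} .$$

When $\rho_k<1$, the second term of the fraction equals $\rho_k^2$ and the third is at most $\rho_k^4$. When $\rho_3=1$, we use the truncation at $W_3^2$ instead. In all cases, $\mathbb E\widehat V(r^\pm)\lesssim\Delta^2$.

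By Markov's inequality, a given $\delta$ fails with probability at most $C'\Delta^2/\delta^2$. Let $\delta_*$ be the largest value in the list that is at most $C\Delta$, so that $\delta_*\ge C\Delta/2$. Summing a geometric series, some value $\delta\ge\delta_*$ fails with probability at most $16C'/(3C^2)$. This is at most $\alpha/4$ for large $C$. $\square$

### A.4 Proof of Theorem 2.4

Use half the sample to fit $\hat q$ and the other half for Algorithm 1. This changes $\rho_2$ and $\rho_3$ by constant factors only. Validity follows from Theorem 2.2.

If $L=0$, use a single bin. Otherwise, use cubic bins of side $h_0=n^{-1/(d+2)}$ on a uniformly shifted grid. Let $\hat q_u(x)$ be the empirical $u$-quantile of the responses in the bin of $x$, and set $\hat q_u(x)=u$ if the bin is empty.

Let $P\in\mathcal P_A$ and put $\varepsilon(x)=\sup_u|F(\hat q_u(x)\mid x)-u|$. In a bin with $N\ge1$ observations, $\varepsilon(x)$ is at most $Lh_0$ plus the Kolmogorov distance between the empirical and true response distributions of the bin. That distance has second moment at most $1/N$ by the inequality of Massart (1990).

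For a binomial count, $\mathbb E[1/(N+1)]\le1/\mathbb EN$. Summing over bins, we obtain
$$\mathbb E\,\varepsilon(X_{n+1})^2\lesssim L^2h_0^2+\frac{\text{number of bins}}n\lesssim n^{-1/2},$$
where the last step uses $L=0$ or $d\le2$.

Therefore, each of the following holds with probability at least $1-\alpha/4$ for large $n$:

- $\eta\lesssim n^{-1/4}$;
- $\varepsilon(X_{n+1})\lesssim n^{-1/4}$;
- the window of $X_{n+1}$ lies in one bin.

The last statement holds because the shifted grid cuts a given window with probability at most $2dh/h_0$, and $h\le n^{-1/d}$.

Fix a split and put $Z=W_2\rho_2+W_3\rho_3$. Then $Z\ge\kappa\rho_2\ge\kappa n^{-1/4}$. Since $\ell^*\le1$, we may assume that $Z$ is below any fixed constant. On the first event, $\Delta\lesssim Z$, so Proposition 2.3 gives $\hat\delta\lesssim Z$ outside a further event of probability $\alpha/4$.

The conditional density is at least $1/2$. Thus, with probability at least $1-\alpha$,
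$$|\widehat C(X_{n+1})|\le4\hat\delta+4\varepsilon(X_{n+1})\lesssim Z.\qquad\square$$

### A.5 Proof of Lemma 2.5

The Fourier transform of $K$ is a constant multiple of the Bessel expression $|\xi|^{-d/2-\beta}J_{d/2+\beta}(|\xi|)$ (Stein and Weiss, 1971, Chapter IV). It is therefore $O\big((1+|\xi|)^{-(d+1)/2-\beta}\big)$, which proves the first claim.

Let $\Phi$ be a real Schwartz function whose Fourier transform has compact support and equals one near the origin. Set $H_2=K*w^{-d}\Phi(\cdot/w)$. Integrating the preceding bound over $|\xi|\lesssim1/w$ gives the bounds on $W_2$.

The kernel has $\lceil\beta\rceil-1$ bounded derivatives, and the last of them is Hölder of order $\beta-\lceil\beta\rceil+1$. The function $\Phi$ has integral one, and all its higher moments vanish. Taylor's formula gives $\sup|K-H_2|\lesssim w^\beta$. $\square$

### A.6 Proof of Theorem 3.1

Constants in this proof depend only on $d,p,\alpha$. Take $n_0\ge\max(8^d,1/\gamma)$, so that $h\le1/8$.

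**Step 1: two priors.** Place $M'=\lfloor1/(8h)\rfloor^d\ge(16h)^{-d}$ cubes of side $8h$ in $[0,1]^d$, with disjoint interiors. At the center of each, put a *site*, a copy of $h[-3,3]^d$. No window centered in a site meets another site, and no cube of side $h$ meets two sites. Define
$$m_0=4n/M',\qquad m_1=\max(m_0,4\Lambda),\qquad \pi=\frac{\gamma m_0}{2m_1}.$$
Then $m_0\asymp\lambda$ and $m_1\asymp\Lambda$. Moreover $m_1\le4A\lambda$, because $A\ge16^d$.

Independently, give each site one of three types.

- With probability $1-2\pi$, it is *ordinary*. It has mass $m_0$, distributed according to an independent copy of $\nu$, and carries an independent fair sign $\zeta$.
- With probability $\pi$, it has mass $m_1$, distributed according to the positions of an independent copy of $\nu$.
- With probability $\pi$, it has mass $m_1$, divided equally between two positions $(u,u')$ drawn from $|\Pi|/\|\Pi\|$. If $\Pi=0$, use any positions.

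We call the last two types *decoys*.

Under the null prior, every response is uniform on $[0,1]$. Under the alternative prior, responses at decoys remain uniform. At a point with mark $s$ in an ordinary site, the response has density
$$1+a\zeta s\,\chi(y)\quad\text{on }[0,1],\qquad \chi(y)=\mathbf 1\{y\le p\}-p,$$
where $a\in(0,1]$ is chosen below.

The total mass is always at least $4n$. Normalize it to obtain a random distribution $P$. Each site then has design mass at most $m_1/(4n)\le Ah^d$. So every null distribution belongs to $\mathcal P_A$, and has $\theta\equiv p$.

**Step 2: the priors are hard to distinguish.** First observe a Poisson process whose intensity is the unnormalized measure. The sites are independent under both priors.

Consider one site with $N$ observations, listed in random order. Let $\bar\nu_N$ be the law of $N$ positions drawn from a common copy of $\nu$. For $I\subset\{1,\dots,N\}$, let $\Pi_{N,I}$ be the signed measure obtained by weighting these draws by $\prod_{i\in I}s_i$. Then $|\Pi_{N,I}|\le\bar\nu_N$ and $\Pi_{2,\{1,2\}}=\Pi$.

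Write $\operatorname{Po}_m(N)$ for the Poisson probability with mean $m$. Averaging over $\zeta$ removes the terms of odd order. On samples of size $N$, the alternative law minus the null law is therefore
$$(1-2\pi)\operatorname{Po}_{m_0}(N)\sum_{I\ne\emptyset,\ |I|\text{ even}}a^{|I|}\prod_{i\in I}\chi(y_i)\ \Pi_{N,I}(du)\,dy .$$
This vanishes for $N\le1$.

The decoys bound the null law from below:

- For $N\ge3$, it is at least $\pi\operatorname{Po}_{m_1}(N)\,\bar\nu_N(du)\,dy$.
- For $N=2$ and $\Pi\ne0$, it is at least $\pi\operatorname{Po}_{m_1}(2)\,|\Pi|(du)\,dy/(4\|\Pi\|)$.

The products $\prod_{i\in I}\chi(y_i)$ are orthogonal in $L^2(dy)$ and have norm at most one. Put $x=m_0^2/m_1$, so that $x\asymp\lambda^2/\Lambda\le1$. Since
$$\frac{\operatorname{Po}_{m_0}(N)^2}{\operatorname{Po}_{m_1}(N)}\le e^{m_1}\frac{x^N}{N!},$$
the chi-square divergence at one site is at most
$$\frac{e^{m_1}a^4}{\pi}\Big(2\tau^2x^2+\sum_{N\ge3}\frac{(2x)^N}{N!}\Big)\lesssim\frac{a^4}\pi(\tau^2x^2+x^3).$$

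Now $M'/\pi=8n/(\gamma x)$. The sum of the divergences over all sites is thus at most a constant times
$$a^4(\tau^2nx+nx^2)\lesssim a^4(\tau^2\rho_2^{-4}+\rho_3^{-4}).$$
One plus the chi-square divergence is multiplicative over independent sites. Choosing $a=c'\min\{\rho_3,\rho_2/\sqrt\tau\}$ with $c'$ small, the two Poisson experiments are within total variation distance $\gamma$.

By Chebyshev's inequality, the process has at least $n+1$ points except with probability at most $\gamma$, whatever the realized intensity. On this event, its first $n+1$ points in random order are i.i.d. from $P$. Hence the two mixture laws of $(X_i,Y_i)_{i\le n+1}$ are within total variation distance $3\gamma$.

**Step 3: the targets are separated.** The new point falls in a decoy with probability at most $2\pi M'm_1/(4n)=\gamma$. The patterns at ordinary sites are independent of the site masses. So, with probability at least $1-3\gamma$, the new point lies in an ordinary site, at a position $U$ where the signal condition holds.

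Under the alternative, on this event,
$$|Q_{X_{n+1}}(p)-p|=a\,p(1-p)\,\frac{|\int K(U-u)s\,d\nu|}{\int K(U-u)\,d\nu}\ge ab\,p(1-p).$$
The local distribution has density at most two. Therefore
$$|\theta(X_{n+1})-p|\ge\ell_0:=ab\,p(1-p)/2 .$$

Let $\widehat C$ be valid. Under the alternative mixture, $\widehat C(X_{n+1})$ contains a point at distance at least $\ell_0$ from $p$ with probability at least $1-\alpha-3\gamma$. This event depends only on the sample and the procedure's own randomization. By Step 2, its null probability is at least $1-\alpha-6\gamma$.

Under the null, the interval also contains $p$ with probability at least $1-\alpha$. Its length is thus at least $\ell_0$ with probability at least $1-2\alpha-6\gamma>\alpha$. The same bound holds for at least one null distribution, so $\ell^*\ge\ell_0$. $\square$

### A.7 Proof of Proposition 3.2

**(i)** Put all the mass at position $0$, with mark $1$.

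**(ii)** Let $K_+\ne K_-$ be the limits of $K(z+te)$ as $t\downarrow0$ and $t\uparrow0$, with $\|e\|_\infty=1$. Necessarily $z\in[-1,1]^d$. Put $\omega_0=|K_+-K_-|$. Choose $\epsilon\in(0,1]$ such that $|K(z\pm te)-K_\pm|\le\omega_0/8$ for $0<t\le2\epsilon$.

For a word $\omega\in\{-1,1\}^m$, put $v(\omega)=\sum_i2^{-i}\omega_i$. Draw $\omega$ uniformly. Given $\omega$, draw a level $I$ uniformly from $\{1,\dots,m\}$. Then draw a word $\xi$ that agrees with $\omega$ before $I$, has $\xi_I=-\omega_I$, and has independent fair signs after $I$. Set $s=\omega_I$. This is the sign of the nonzero number $v(\omega)-v(\xi)$.

The pattern puts mass $1-\gamma$ at position $\epsilon v(\omega)e$, with mark $0$. It distributes the remaining mass $\gamma$ according to the conditional law of $(-z+\epsilon v(\xi)e,\ s)$ given $\omega$.

*Signal.* Let $\bar\omega$ be the fraction of positive entries of $\omega$. At $U=\epsilon v(\omega)e$,
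$$\Big|\gamma^{-1}\int K(U-u)s\,d\nu-\big(\bar\omega K_+-(1-\bar\omega)K_-\big)\Big|\le\omega_0/8 .$$
For all large $m$, we have $|\bar\omega-1/2|\le\omega_0/16$ with probability at least $1-\gamma$. In that case the integral has absolute value at least $\gamma\omega_0/4$. So the pattern has signal $b=\gamma\omega_0/4$.

*Pair measure.* Take two conditionally independent draws $(I,\xi,s)$ and $(I',\xi',s')$. Suppose that $I=i<I'$. Whatever the value of $I'$, the word $\xi'$ is uniform. The word $\xi$ is obtained from it by keeping the first $i-1$ entries, reversing entry $i$, and drawing the rest afresh.

Hence, given $I=i<I'$, the level $I'$ is uniform on $\{i+1,\dots,m\}$ and independent of $(\xi,\xi')$. Since $s=\xi'_i$ and $s'=-\xi'_{I'}$,
$$\mathbb E[ss'\mid\xi,\xi',\,I=i<I']=-\frac{\xi'_i}{m-i}\sum_{l>i}\xi'_l .$$
This has second moment $1/(m-i)$, and the event $\{I=i<I'\}$ has probability $(m-i)/m^2$. The case $I'<I$ is symmetric, and $\mathbb P(I=I')=1/m$. By Jensen's inequality,
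$$\mathbb E\big[(\mathbb E[ss'\mid\xi,\xi'])^2\big]\le3/m .$$
Thus $\|\Pi\|\le\sqrt{3/m}$, which can be made arbitrarily small.

**(iii)** The function $(-t)_+^\beta$ is not a polynomial on $(-1,1)$. So there is $\phi\in C_c^\infty(-1,1)$ with
$$\int t^l\phi(t)\,dt=0\quad(0\le l<d),\qquad \int(-t)_+^\beta\phi(t)\,dt\ne0 .$$
Let $\psi\ge0$ be smooth, supported within distance $1/8$ of a unit vector, and positive at that vector. Define
$$\sigma(u)=w^{-1}\psi(u)\,\phi\big((|u|^2-1)/w\big).$$
After multiplying $\psi$ by a fixed constant, polar coordinates show that, for all small $w$,
$$\int|\sigma|\le1,\qquad \sup|\sigma|\lesssim1/w,\qquad \Big|\int K\sigma\Big|\asymp w^\beta .$$

Draw a center $\omega$ from a fixed smooth density $\varpi$ supported in $[-1,1]^d$. The pattern puts mass $\gamma|\sigma(u)|\,du$ at position $\omega-u$, with mark $\operatorname{sign}\sigma(u)$. It puts the remaining mass, which is at least $1-\gamma$, at $\omega$ with mark $0$. The signal is $b=\gamma|\int K\sigma|\gtrsim w^\beta$.

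The pair measure has density $\gamma^2\Psi(y,z)$ at $(y,y-z)$, where
$$\Psi(y,z)=\int\varpi(y+u)\,\sigma(u)\,\sigma(u+z)\,du .$$
This vanishes unless $|z|\le1/4$ and $y\in[-3,3]^d$. We claim that
$$|\Psi(y,z)|\lesssim w^{-1}\min\{1,(w/|z|)^{d+1}\}. \tag{4}$$
The bound $|\Psi|\lesssim w^{-1}$ is immediate, so suppose that $|z|\ge8w$.

Use the coordinates $\varsigma=|u|^2-1$, $t=\langle u,z\rangle/|z|$, and the unit vector $o$ along the component of $u$ orthogonal to $z$. Then
$$du=\tfrac12(1+\varsigma-t^2)^{(d-3)/2}\,d\varsigma\,dt\,do,\qquad |u+z|^2-1=\varsigma+2t|z|+|z|^2 .$$
On the support of the integrand, $|\varsigma|\le w$ and $|t|\le|z|/2+w/|z|\le1/4$. In this range, the function
$$a(t)=\tfrac12\,\varpi(y+u)\,\psi(u)\,\psi(u+z)\,(1+\varsigma-t^2)^{(d-3)/2}$$
has $d$ derivatives in $t$ that are bounded uniformly in $y,z,\varsigma,o$ and small $w$.

Taylor's formula and the vanishing moments of $\phi$ give
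$$\Big|\int a(t)\,\phi\Big(\frac{\varsigma+2t|z|+|z|^2}{w}\Big)dt\Big|\lesssim(w/|z|)^{d+1}.$$
Integration over $\varsigma$ and $o$ contributes a factor $O(w)$, and the two copies of $\sigma$ contribute $w^{-2}$. This proves (4). Integrating (4) over $y$ and $z$ gives $\|\Pi\|\lesssim w^{d-1}$. $\square$

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Chan, S.-O., Diakonikolas, I., Valiant, P., and Valiant, G. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*, 1193–1203.

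Conrad, A., Isaev, R., Belomestny, D., Moulines, E., and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

Diakonikolas, I., Kane, D. M., and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773.

Hore, R. and Barber, R. F. (2023). Conformal prediction with local weights: randomization enables local guarantees. arXiv:2310.07850.

Jang, J. and Candès, E. (2023). Tight distribution-free confidence intervals for local quantile regression. arXiv:2307.08594.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68.

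Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283.

Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. arXiv:2102.07967.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40:1927–1968.
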